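# Learned Weights Are Universal Predictions for Online Problems with Vector Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many online problems, a solution creates costs or rewards for $d$ agents, and the objective is a function of these $d$ numbers. For allocation problems, Cohen and Panigrahi showed that one vector of $d$ learned weights gives a nearly optimal online solution. They asked for techniques of wider scope, in particular for covering linear programs.

We show that learned weights apply to every online problem, and that for a broad class of problems no other short prediction is better. First, if a problem has a $c$-competitive algorithm for each linear objective, then one weight vector gives ratio $(1\pm\epsilon)c$ for every continuous, monotone, homogeneous function of the agents' expected costs or rewards. Second, for problems with compact answer sets whose inputs can be concatenated, any prediction of $o(T)$ bits on inputs of length $T$ can be replaced by a weight vector of $O(d\log(d/\epsilon))$ bits. This loses only a factor $1\pm\epsilon$ in the competitive ratio, and holds for monotone norms and for max-min fairness. Third, for covering programs with at most $k$ variables per constraint that minimize the maximum of $d$ linear costs, the optimal ratio with $B$ predicted bits is $\Theta(\log k\cdot\log(2+d/(B+1)))$ for every $B$.

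## 1 Introduction

A learning-augmented online algorithm receives a prediction about its input, and its designer must decide what should be predicted. A prediction of the whole input or solution is easy to use, but it grows with the input and is hard to learn. An influential alternative is to predict one *weight* for each machine, link or agent [24, 25, 27, 13].

The most general result of this kind is due to Cohen and Panigrahi [14]. In their online allocation problem, each step offers a set of vectors in $\mathbb R^d_+$, and the objective is a function of the sum of the chosen vectors. They prove that $d$ learned weights yield a $(1\pm\epsilon)$-approximate fractional solution. They close by asking for more general methods, and specifically for one that handles covering linear programs (LPs) whose constraints arrive online.

The obstacle is that allocation steps interact only through the objective. Once the $d$ coordinates are priced, each step can be solved optimally by itself, and convex duality supplies the prices. In covering, paging or matching, a decision also affects later steps. Even a linear objective can then only be approximated. The output of an approximate online algorithm need not be the gradient of any function of the prices, so duality no longer identifies good weights.

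This leaves two questions. Which online problems can be solved with learned weights? And when weights fall short, could a different short prediction do better?

We answer both. Learned weights make a nonlinear objective as easy as a linear one, for an arbitrary online problem and with its linear-objective algorithm as a black box. Conversely, if inputs can be concatenated, weights match every prediction whose length is sublinear in the input length. Such a problem therefore has nearly optimal short predictions for all monotone norms if and only if its linear version can be solved optimally online. This explains why the approach succeeds for allocation.

For covering LPs we obtain the whole tradeoff between prediction length and competitive ratio. With $d$ costs and $k$ variables per constraint, the ratio without predictions is $\Theta(\log k\log d)$ [3, 8]. The factor $\log d$ disappears gradually as the prediction grows to $d$ bits. The factor $\log k$ survives every sublinear prediction.

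In place of duality we use Brouwer's fixed-point theorem. For the covering tradeoff we also need to spend only a constant number of bits per weight. We achieve this with a volume argument, which shows that a *random* vector of $q$ weights works with probability $2^{-O(q)}$.

**Organization.** Section 2 gives the model and results, and Section 3 discusses earlier work. Sections 4, 5 and 6 prove the three main theorems. Section 7 gives applications. The appendices treat learnability, rounding, robustness and two known subroutines.

## 2 Our Contributions

**Online Problems with Vector Outcomes.** An input $\sigma$ is a finite sequence of requests, each of which must be answered before the next is seen. Each input has a set of feasible answer sequences, and each feasible sequence $y$ has an *outcome* $\ell(\sigma,y)\in\mathbb R^d_+$. The outcome need not be a sum over steps. For a possibly randomized online algorithm $A$, let $\ell_A(\sigma)$ be its expected outcome.

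Given an objective $f$, let $\mathrm{OPT}(\sigma)$ be the optimal value of $f(\ell(\sigma,y))$. Algorithm $A$ has ratio $c$ on $\sigma$ if $f(\ell_A(\sigma))\le c\cdot\mathrm{OPT}(\sigma)$. For maximization the inequality is reversed.

Note that $f$ is applied to the expected outcome. In fractional problems, such as covering LPs and the problem of [14], averaging the answers attains this outcome deterministically. Theorem 2.6 below bounds the realized outcome for a class of integral problems.

**Objectives.** Call $f$ *well-behaved* if it is monotone, continuous and homogeneous of degree one. A norm is *monotone* if $|x|\le|y|$ coordinatewise implies $f(x)\le f(y)$. It is *normalized* if $f(e_i)=1$ for all $i$, which only fixes the units of the coordinates. **MinMax** minimizes $\max_i\ell_i$, and **MaxMin** maximizes $\min_i\ell_i$.

**The Weight Scheme.** Suppose we have an online algorithm $A_W$ for every integer vector $W$, where $W\ge\mathbf 1$ for minimization and $W\ge0$ for maximization. The prediction is a real vector $\alpha$ with the same lower bound. The scheme is:

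> Draw one uniform number $U\in[0,1)$, set $W(\alpha)=\lfloor\alpha+U\mathbf 1\rfloor$, and run $A_{W(\alpha)}$.

Write $\ell_\alpha(\sigma)$ for its expected outcome. The vector $W(\alpha)$ takes at most $d+1$ values, so the fractional version averages at most $d+1$ algorithms.

Throughout, $1/\epsilon\ge4$ is an integer. Let $\mathbf{NET}(\epsilon)$ consist of the predictions in $[0,3d/\epsilon]^d$ whose coordinates are multiples of $\epsilon^2/d^2$. Each has an $O(d\log(d/\epsilon))$-bit description.

A problem has *linear ratio* $c$ if, for every $W$, some online algorithm $A_W$ has ratio $c$ on all inputs for the objective $W\cdot\ell$.

**Theorem 2.1.** *Consider any online problem with linear ratio $c$, and any input $\sigma$.*

*(a) Let $z$ be a convex combination of feasible outcomes. For maximization, some $\alpha$ gives $\ell_\alpha(\sigma)\ge(1-2\epsilon)cz$. For minimization and any strictly positive $z'\ge z$, some $\alpha$ gives $\ell_\alpha(\sigma)\le(1+\epsilon)cz'$. Hence some $\alpha$ has ratio $(1\pm O(\epsilon))c$ for any given well-behaved objective with $0<\mathrm{OPT}(\sigma)<\infty$.*

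*(b) For minimizing a normalized monotone norm, and for* **MaxMin**, *this ratio is attained by some $\alpha\in\mathbf{NET}(\epsilon)$.*

**Universality of Weights.** Ratio $c$ is *achievable with sublinear predictions* if there are online algorithms $S_1,S_2,\dots$ and functions $a(T),b(T)=o(T)$ with the following property. For every input of length at most $T$, some index $m\le2^{b(T)}$ satisfies
$$f(\ell_{S_m}(\sigma))\le c\cdot\mathrm{OPT}(\sigma)+a(T).$$
For maximization we require at least $c\cdot\mathrm{OPT}(\sigma)-a(T)$. The index $m$ may encode arbitrary information about the input.

A problem is *compact* if the possible answers after each request prefix lie in a compact metric space, the feasible sequences for each input form a closed set, and $\ell(\sigma,\cdot)$ is continuous on that set. Finite answer sets suffice.

Adapting a notion of Mikkelsen [28], call a minimization problem *repeatable with slack* $\kappa\in\mathbb R^d_+$ if any inputs $\sigma_1,\dots,\sigma_N$ can be joined into one input $\sigma$ so that the following hold.

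- **(R1)** If the $\sigma_j$ come from a fixed finite set, then $\sigma$ has length $O(N)$.
- **(R2)** For any feasible $y_1,\dots,y_N$, some feasible $y$ has $\ell(\sigma,y)\le\sum_j\ell(\sigma_j,y_j)+N\kappa$.
- **(R3)** Every online algorithm $A$ induces online algorithms $A^{(j)}$, depending only on $A$, $N$ and $\sigma_1,\dots,\sigma_{j-1}$, with $\ell_A(\sigma)\ge\sum_j\ell_{A^{(j)}}(\sigma_j)-N\kappa$.

For maximization, reverse both inequalities and the sign of $N\kappa$. Online allocation is compact and repeatable with $\kappa=0$, by concatenation.

**Theorem 2.2.** *Consider a compact problem that is repeatable with slack $\kappa$, and a normalized monotone norm $f$. Suppose ratio $c$ is achievable with sublinear predictions. Then there is a family $(A_W)$ such that, for every $\epsilon$ and every input $\sigma$, some $\alpha\in\mathbf{NET}(\epsilon)$ satisfies*
$$f(\ell_\alpha(\sigma))\le(1+6\epsilon)\big(c\cdot\mathrm{OPT}(\sigma)+(1+c)f(\kappa)\big).$$
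*For* **MaxMin**, *the same holds with the lower bound $(1-4\epsilon)(c\cdot\mathrm{OPT}(\sigma)-(1+c)\|\kappa\|_\infty)$.*

This theorem applies to each objective separately, even when $c$ is better than the linear ratio. Taking all norms together gives a characterization.

**Corollary 2.3.** *A compact minimization problem that is repeatable with slack $0$ has linear ratio $c$ if and only if, for every monotone norm, every ratio $c'>c$ is achievable with sublinear predictions.*

**Covering LPs.** Constraints $a\cdot x\ge1$ arrive online, where $a\ge0$ has between $1$ and $k$ nonzero entries. Each variable has a nonzero cost column in $\mathbb R^d_+$, revealed when the variable first appears. Let $P$ be the matrix of these columns. The algorithm maintains a feasible $x\ge0$, may only increase it, and minimizes $\|Px\|_\infty$. The number of variables is unrestricted. Let $c_k=\Theta(\log k)$ be the optimal ratio for $d=1$ without predictions.

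An algorithm with $B$ predicted bits is a list of $2^B$ online algorithms, of which the best is used on each input.

**Theorem 2.4.** *For all $d\ge1$, $k\ge2$ and $B\ge0$, the optimal ratio for covering LPs with $B$ predicted bits is*
$$\Theta\Big(\log k\cdot\log\Big(2+\frac d{B+1}\Big)\Big).$$
*For fractional* **MinMax** *online allocation it is $\Theta(\log(2+d/(B+1)))$. For every $d$, the infimum of the ratios achievable for covering LPs with sublinear predictions is exactly $c_k$, and the weight scheme approaches it.*

In particular, any constant ratio for allocation needs $\Omega(d)$ bits. The prediction length in Theorems 2.1 and 2.2 is therefore optimal up to the logarithmic factor.

**Learnability.** The weights can be learned from any input distribution, with no independence between requests.

**Theorem 2.5.** *Consider a minimization problem with linear ratio $c$ and a random input $\sigma$. Let $\ell^*(\sigma)$ be a feasible outcome, let $L=\|\mathbb E\,\ell^*(\sigma)\|_\infty>0$, and suppose $\|\ell^*(\sigma)\|_\infty\le\rho L$ always. From $O(\rho d\epsilon^{-3}(d\log(d/\epsilon)+\log(1/\delta)))$ independent sample inputs, one can find $\alpha$ with $\|\mathbb E\,\ell_\alpha(\sigma)\|_\infty\le(1+O(\epsilon))cL$, with probability at least $1-\delta$.*

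**Rounding.** In a *task system*, each answer is one of finitely many configurations, the initial configuration is fixed, and the allowed answers depend only on the current request. Each step adds a cost in $[0,D]^d$, determined by the request and the old and new configurations. Paging and $k$-server on finite spaces are examples. Task systems are compact and repeatable with slack $D\mathbf 1$, since concatenation affects only the first step of each input.

**Theorem 2.6.** *For every online algorithm $A$ for a task system, there is an online algorithm whose realized outcome $\ell$ satisfies*
$$\mathbb E f(\ell)\le(1+O(\epsilon))f(\ell_A(\sigma))+O(d^4D/\epsilon^4)$$
*for every input $\sigma$ and every normalized monotone norm $f$.*

Thus, for task systems, our guarantees for norms also hold under the usual definition of randomized competitiveness with an additive constant.

## 3 Related Work

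Lattanzi et al. [24] introduced learned weights for restricted assignment. Later work established learnability [25] and extended the method to unrelated machines [27], general objectives [13] and vector options [14]. Faw, Singla and Wang [16] study online allocation from few samples. Theorem 2.1 extends the guarantee of [14] from allocation, where $c=1$, to arbitrary online problems.

For covering, Bamas, Maggiori and Svensson [4] and Grigorescu, Lin and Song [19] use a predicted primal solution. Coester, Tudose and Turoczy [12] use dual predictions. These predictions grow with the program. Without predictions, the bounds for our covering problem are due to Azar et al. [3] and Buchbinder et al. [8]. We use the algorithm of [8] as a subroutine. Our lower bound uses the tree instance of [3], in the randomized form of Dehghani et al. [15]. Prediction length has also been studied for scheduling [7] and AdWords [11].

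Choosing welfare weights by a fixed point goes back to Negishi [29], and our rounding is interpolation on Kuhn's triangulation [23]. Standard reductions to a linear oracle produce a *mixture* of many oracle solutions [30, 17, 20]. Theorem 2.1 needs only one vector, even when the oracle is approximate and discontinuous. A similar passage from a mixture to one parameter vector was recently achieved for electrical oblivious routing [18].

The closest precursor of Theorem 2.2 is Mikkelsen's theorem [28] that sublinear advice is no stronger than randomization for a class of repeatable problems with scalar costs. That conclusion is false for vector objectives, as allocation shows. Theorem 2.2 says that the extra power of predictions is captured by $d$ weights. Its proof follows Mikkelsen's use of independent repetitions, and treats algorithms as experts as Blum and Burch [6] do.

## 4 Learned Weights for an Arbitrary Online Problem

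We use the following form of Brouwer's theorem.

**Fact 4.1** (Hartman and Stampacchia [21])**.** *If $K\subseteq\mathbb R^d$ is nonempty, compact and convex and $V:K\to\mathbb R^d$ is continuous, then some $x\in K$ satisfies $u\cdot V(x)\le x\cdot V(x)$ for all $u\in K$.*

Indeed, take a fixed point of the map that sends $x$ to the Euclidean projection of $x+V(x)$ onto $K$.

For a function $F$ on integer vectors, put $G(\alpha)=\mathbb E\,F(W(\alpha))$. We will take $F(W)=\ell_{A_W}(\sigma)$, so that $G(\alpha)=\ell_\alpha(\sigma)$.

**Claim 4.2.** *We have $|W_i(\alpha)-\alpha_i|<1$, and $W_i(\alpha)=0$ if $\alpha_i=0$. With a common $U$, $\Pr[W(\alpha)\ne W(\hat\alpha)]\le\|\alpha-\hat\alpha\|_1$. In particular, $G$ is continuous.*

*Proof.* The first two statements follow from $0\le U<1$. The integer $W_i(\alpha)-W_i(\hat\alpha)$ never changes sign as $U$ varies and has mean $\alpha_i-\hat\alpha_i$. It is therefore nonzero with probability at most $|\alpha_i-\hat\alpha_i|$. Continuity follows because a bounded set of predictions involves only finitely many values of $F$. ∎

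### 4.1 Minimization

Let $f$ be a monotone norm. Its dual norm $f^*$ is also monotone. Let $Q=\{u\ge0:f^*(u)\le1\}$, so that $f(x)=\max_{u\in Q}u\cdot x$ for $x\ge0$.

**Lemma 4.3.** *Suppose $F\ge0$ and $W\cdot F(W)\le f^*(W)Z$ for all integer $W\ge\mathbf 1$. Let $R=2f^*(\mathbf 1)/\epsilon$ and $\beta=f^*(\mathbf 1)\max_if(e_i)$. There is $\alpha\in\mathbf 1+RQ$ such that every $\hat\alpha\ge\mathbf 1$ with $\eta=\|\hat\alpha-\alpha\|_1\le1$ satisfies*
$$f(G(\hat\alpha))\le(1+\epsilon+5\beta\eta/\epsilon)Z.$$
*If $f$ is normalized, some $\hat\alpha\in\mathbf{NET}(\epsilon)$ has $f(G(\hat\alpha))\le(1+6\epsilon)Z$.*

*Proof.* For $u\in Q$, the vector $W=W(\mathbf 1+Ru)$ satisfies $Ru\le W\le Ru+2\cdot\mathbf 1$. Hence
$$R\,u\cdot F(W)\le W\cdot F(W)\le(R+2f^*(\mathbf 1))Z=(1+\epsilon)RZ.$$
So $V(u)=G(\mathbf 1+Ru)$ satisfies $u\cdot V(u)\le(1+\epsilon)Z$ throughout $Q$. Let $u$ be the point given by Fact 4.1, and let $\alpha=\mathbf 1+Ru$. Then
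$$f(G(\alpha))=\max_{u'\in Q}u'\cdot V(u)=u\cdot V(u)\le(1+\epsilon)Z.$$

Next let $\hat W=W(\hat\alpha)$. Since $\mathbf 1\le\hat W\le Ru+3\cdot\mathbf 1$,
$$f(F(\hat W))\le\Big(\max_if(e_i)\Big)\,\hat W\cdot F(\hat W)\le5\beta Z/\epsilon.$$
Coordinatewise, $G(\hat\alpha)\le G(\alpha)+\mathbb E[F(\hat W)\,;\,\hat W\ne W(\alpha)]$. The event has probability at most $\eta$, which gives the stated bound.

If $f$ is normalized, then $Q\subseteq[0,1]^d$ and $\beta=f^*(\mathbf 1)\le d$. Rounding $\alpha$ down to multiples of $\epsilon^2/d^2$ gives a point of $\mathbf{NET}(\epsilon)$ with $\eta\le\epsilon^2/d$. ∎

### 4.2 Maximization

For rewards, one agent might receive everything whenever its weight is positive, and its reward may be arbitrarily large. We therefore allow zero weights and truncate rewards in the analysis.

**Lemma 4.4.** *Let $z\ge0$ be nonzero. Suppose $F\ge0$ and $W\cdot F(W)\ge W\cdot z$ for all integer $W\ge0$. Then some $\alpha$ has $G(\alpha)\ge(1-2\epsilon)z$. If $z=Z\mathbf 1$, some $\hat\alpha\in\mathbf{NET}(\epsilon)$ has $G(\hat\alpha)\ge(1-4\epsilon)z$.*

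*Proof.* Let $R=\|z\|_1/\epsilon$ and $M=(1+\epsilon)R$. Let $K$ consist of the vectors $\alpha\ge0$ that vanish outside the support of $z$ and have $\alpha\cdot z=R$. For $\alpha\in K$ and $W=W(\alpha)$,
$$(1-\epsilon)R\le W\cdot z\le M.$$
Put $\bar F_i=\min(F_i,M)$ and define $\bar G$ accordingly. For these vectors $W$ we still have $W\cdot\bar F(W)\ge W\cdot z$, because a truncated coordinate with $W_i\ge1$ contributes at least $M$ by itself.

Apply Fact 4.1 to $-\bar G$ on $K$ to obtain $\alpha$, and let $\lambda=\min_{i:z_i>0}\bar G_i(\alpha)/z_i$. The point $\alpha$ minimizes $u\cdot\bar G(\alpha)$ over $u\in K$. Thus $\bar G_i(\alpha)=\lambda z_i$ whenever $\alpha_i>0$. By Claim 4.2,
$$(1-\epsilon)R\le\mathbb E[W\cdot\bar F(W)]\le\sum_{i:\alpha_i>0}(\alpha_i+1)\lambda z_i\le\lambda(1+\epsilon)R.$$
So $\lambda\ge1-2\epsilon$, and $G(\alpha)\ge\bar G(\alpha)\ge\lambda z$.

If $z=Z\mathbf 1$, then $\|\alpha\|_1=d/\epsilon$ and $M\le2dZ/\epsilon$. Rounding $\alpha$ down to the net changes each coordinate of $\bar G$ by at most $M\epsilon^2/d\le2\epsilon Z$. ∎

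*Proof of Theorem 2.1.* Take $F(W)=\ell_{A_W}(\sigma)$. For (a), apply Lemma 4.4 to the vector $cz$; the case $cz=0$ is trivial. For minimization, apply Lemma 4.3 with $\eta=0$, $Z=c$ and the norm $\max_i|x_i|/z'_i$, whose dual at $W$ is $W\cdot z'$. For a well-behaved objective, take a nearly optimal outcome $z$ and, by continuity, a positive $z'$ close to it.

For (b), the linear guarantee gives $W\cdot F(W)\le cf^*(W)\,\mathrm{OPT}(\sigma)$ for a norm, and $W\cdot F(W)\ge c\|W\|_1\mathrm{OPT}(\sigma)$ for **MaxMin**. Apply the lemmas with $Z=c\cdot\mathrm{OPT}(\sigma)$. ∎

## 5 Replacing an Arbitrary Prediction by Weights

We first remove the prediction altogether, at the price of controlling only one weighted sum of the coordinates. The lemmas of Section 4 then recover the full objective.

**Lemma 5.1.** *Consider a compact problem that is repeatable with slack $\kappa$. Let $f$ be a monotone norm for which ratio $c$ is achievable with sublinear predictions, and put $t(\sigma)=c\cdot\mathrm{OPT}(\sigma)+(1+c)f(\kappa)$. For every $u\in Q$, there is a randomized online algorithm $A$, using no prediction, with $u\cdot\ell_A(\sigma)\le t(\sigma)$ for all $\sigma$.*

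*Proof.* A deterministic algorithm assigns an answer to each request prefix. The feasible assignments form a closed subset $\mathcal A$ of a product of compact spaces, so $\mathcal A$ is compact. For each $\sigma$, the function
$$\phi_\sigma(A)=u\cdot\ell_A(\sigma)-t(\sigma)$$
is continuous on $\mathcal A$.

*Step 1: a distribution on finitely many inputs.* Let $\mu$ be a distribution on a finite set $\Sigma$ of inputs. We show that
$$v:=\min_{A\in\mathcal A}\mathbb E_{\sigma\sim\mu}\,\phi_\sigma(A)\le0.$$
Draw $\sigma_1,\dots,\sigma_N$ independently from $\mu$ and join them into $\sigma$. By (R1), only $n=2^{o(N)}$ of the algorithms $S_m$ are relevant. Regard them as experts, where expert $m$ has loss $u\cdot\ell_{S_m^{(j)}}(\sigma_j)$ in round $j$. By compactness, these losses lie in an interval $[0,M]$ independent of $N$.

By (R2) and the triangle inequality, $\mathrm{OPT}(\sigma)\le\sum_j\mathrm{OPT}(\sigma_j)+Nf(\kappa)$. By (R3), the expert $m$ named by the correct prediction has total loss at most
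$$u\cdot\ell_{S_m}(\sigma)+N\,u\cdot\kappa\le c\cdot\mathrm{OPT}(\sigma)+Nf(\kappa)+o(N)\le\sum_jt(\sigma_j)+o(N).$$

The exponential weights algorithm chooses a distribution on experts in each round, using only earlier losses. Its total loss exceeds that of the best expert by at most $M\sqrt{(N/2)\ln n}=o(N)$ [9, Theorem 2.2]. Its total loss is thus at most $\sum_jt(\sigma_j)+o(N)$.

On the other hand, its distribution in round $j$ and all the algorithms $S_m^{(j)}$ are determined by $\sigma_1,\dots,\sigma_{j-1}$. Since $\sigma_j$ is independent of these, its expected loss in that round is at least $\mathbb E\,t(\sigma_j)+v$. Hence $Nv\le o(N)$, and $v\le0$.

*Step 2: all inputs of a finite set.* The convex hull of $\{(\phi_\sigma(A))_{\sigma\in\Sigma}:A\in\mathcal A\}$ is compact. If it missed the nonpositive orthant, strict separation would give a distribution $\mu$ with $v>0$. So some mixture of deterministic algorithms has $\mathbb E\,\phi_\sigma\le0$ for all $\sigma\in\Sigma$.

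*Step 3: all inputs.* The regular Borel probability measures on $\mathcal A$ form a weak-* compact set. Each constraint $\mathbb E\,\phi_\sigma\le0$ defines a closed subset. By Step 2, any finitely many of these subsets intersect. Hence all of them do. ∎

*Proof of Theorem 2.2.* Let $A_W$ be the algorithm of Lemma 5.1 for $u=W/f^*(W)$. Then $W\cdot\ell_{A_W}(\sigma)\le f^*(W)t(\sigma)$. Apply Lemma 4.3 with $Z=t(\sigma)$.

For **MaxMin**, let $u$ be a probability vector and put $t(\sigma)=c\cdot\mathrm{OPT}(\sigma)-(1+c)\|\kappa\|_\infty$. The minimum is superadditive, so a joined input has $\mathrm{OPT}(\sigma)\ge\sum_j\mathrm{OPT}(\sigma_j)-N\|\kappa\|_\infty$. Since $u\cdot\ell\ge\min_i\ell_i$, some expert has total reward at least $\sum_jt(\sigma_j)-o(N)$. The three steps above, with $\phi_\sigma(A)=t(\sigma)-u\cdot\ell_A(\sigma)$, give an algorithm with $u\cdot\ell_A(\sigma)\ge t(\sigma)$ on all inputs.

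Use it as $A_W$ for $u=W/\|W\|_1$, and choose $A_0$ arbitrarily. If $t(\sigma)>0$, apply Lemma 4.4 with $z=t(\sigma)\mathbf 1$. Otherwise there is nothing to prove. ∎

*Proof of Corollary 2.3.* Suppose the linear ratio is $c$. By Lemma 4.3, a finite net depending only on $f$, $c$ and $c'$ contains a prediction with ratio $c'$ for every input.

Conversely, fix $W\ge\mathbf 1$. Apply Lemma 5.1 with $f(x)=\sum_iW_i|x_i|$ and $u=W$. For every $c'>c$, this gives an algorithm with ratio $c'$ for $W\cdot\ell$. The corresponding sets of measures are nested and weak-* compact, so some algorithm has ratio $c$. ∎

## 6 The Optimal Tradeoff for Covering LPs

For the upper bound, we split the coordinates into $q=\Theta(B)$ groups and predict one weight per group. Lemma 4.3 would spend $\Theta(\log q)$ bits on each weight. We remove this factor by using a stronger, second-moment guarantee from the black box.

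### 6.1 A Constant Number of Bits per Weight

Let $\mathcal W=\{W\in\mathbb Z^q:W\ge\mathbf 1,\ \|W\|_1\le6q\}$. Call $F:\mathcal W\to\mathbb R^q_+$ *admissible* if
$$\sum_iW_iF_i(W)^2\le\|W\|_1\qquad\text{for all }W\in\mathcal W.$$

**Lemma 6.1.** *There is a list of $2^{14q}$ distributions on $\mathcal W$ such that every admissible $F$ satisfies $\mathbb E\,F(W)\le15\cdot\mathbf 1$ under one of them.*

*Proof.* Rounding $F$ down preserves admissibility. It therefore suffices to prove the bound $14$ for integer-valued $F$. Extend $F$ by zero outside $\mathcal W$.

*Smoothing.* Let $K=\{x\in\mathbb R^q_+:\|x\|_1\le q\}$. For $x\in K$, draw a standard Gaussian vector $g$ and put
$$W_i=1+\lfloor|x_i+g_i|\rfloor,\qquad G(x)=\mathbb E\,F(W).$$
Then $\mathbb E\|W\|_1\le3q$, so $W\in\mathcal W$ with probability at least $1/2$. Let $\nu_x$ be the law of $W$ conditioned on this event. Call $x$ *good* for $F$ if $G(x)\le7\cdot\mathbf 1$. In that case $\nu_x$ gives the bound $14$.

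The function $G$ is a Gaussian convolution of a bounded function. It is smooth, with $\nabla G_i=\mathbb E[gF_i(W)]$. Cauchy–Schwarz in each unit direction gives $\|\nabla G_i\|_2^2\le\mathbb E\,F_i(W)^2$. By admissibility,
$$\sum_i\|\nabla G_i(x)\|_2^2\le\mathbb E\|F(W)\|_2^2\le3q.\tag{1}$$
Admissibility and Cauchy–Schwarz also give $W\cdot F(W)\le\|W\|_1$. Since $x_i\le W_i+|g_i|$,
$$x\cdot G(x)\le3q+\mathbb E\big[\|g\|_2\|F(W)\|_2\big]\le(3+\sqrt3)q<5q.\tag{2}$$

*A map that covers a cube.* Define
$$\Phi_i(x)=G_i(x)+8\max(1-2x_i,0).$$
As $8s(1-2s)\le1$ for all $s$, inequality (2) gives $x\cdot\Phi(x)<6q$. We claim that $\Phi(K)$ contains $[6,7]^q$.

Fix $t\in[6,7]^q$. Apply Fact 4.1 to $V=\Phi-t$ on $K$ to obtain $x$. If some $V_i(x)$ were positive, maximality would force $\|x\|_1=q$ and $x\cdot V(x)>0$. But then $x\cdot t\ge6q>x\cdot\Phi(x)$, a contradiction. So $V(x)\le0$.

It follows that every $x_i$ is positive, since $x_i=0$ gives $V_i(x)\ge8-7$. Comparison with $u=0$ gives $x\cdot V(x)\ge0$. Hence $V(x)=0$, proving the claim.

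*Many points are good.* All points of $E=\{x\in K:\Phi(x)\in[6,7]^q\}$ are good. The map $\Phi$ is Lipschitz, and row $i$ of its Jacobian has norm at most $\|\nabla G_i\|_2+16$ almost everywhere. Hadamard's inequality, the AM–GM inequality and (1) give
$$|\det D\Phi|\le(\sqrt3+16)^q\le18^q.$$
By the area formula, $1=\operatorname{vol}\Phi(E)\le18^q\operatorname{vol}E$. Also $\operatorname{vol}K=q^q/q!\le e^q$. A uniform point of $K$ is therefore good with probability at least $49^{-q}$.

*One list for all $F$.* We have $|\mathcal W|=\binom{6q}q\le64^q$. Each entry of an admissible integer-valued $F$ has at most $1+\sqrt{6q}\le e^{2q}$ possible values. There are thus at most $\exp(2q^264^q)<\exp(256^q)$ such functions.

Sample $2^{14q}\ge49^q\cdot256^q$ independent uniform points of $K$. A fixed $F$ has no good point among them with probability at most $\exp(-256^q)$. By the union bound, some sample contains a good point for every $F$. Its distributions $\nu_x$ form the list. ∎

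### 6.2 The Upper Bound

We use two known algorithms [8, 2]. Appendix C proves the form we need.

**Lemma 6.2.** *Let $p\ge2$ and let $\omega$ be a positive probability vector on $[d]$. There is a deterministic online algorithm whose outcome satisfies $(\sum_i\omega_i\ell_i^p)^{1/p}\le\Gamma\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the* **MinMax** *optimum. Here $\Gamma=1+4p\ln(1+k)$ for covering LPs, and $\Gamma=2p$ for fractional allocation.*

*Proof of the upper bounds in Theorem 2.4.* If $B<14$, use Lemma 6.2 with uniform $\omega$ and $p=\max(2,\log_2d)$. Otherwise let $q=\min(d,\lfloor B/14\rfloor)$. Partition $[d]$ into nonempty groups $I_1,\dots,I_q$ of size at most $r=\lceil d/q\rceil$, and let $p=\max(2,\log_2r)$.

For $W\in\mathcal W$, run Lemma 6.2 with $\omega_i=W_j/(|I_j|\,\|W\|_1)$ for $i\in I_j$. Let $L_j(W)$ be the largest final cost in group $j$. Then
$$\sum_j\frac{W_j}{\|W\|_1}L_j(W)^p\le r(\Gamma\cdot\mathrm{OPT})^p\le(2\Gamma\cdot\mathrm{OPT})^p.$$
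If $\mathrm{OPT}=0$, every run has zero cost. Otherwise, since $p\ge2$, the power mean inequality shows that $F_j=L_j/(2\Gamma\cdot\mathrm{OPT})$ is admissible.

The prediction uses $14q\le B$ bits to name a distribution from Lemma 6.1. The algorithm maintains the corresponding average of the runs. Every cost in group $j$ is then at most $\mathbb E\,L_j(W)\le30\Gamma\cdot\mathrm{OPT}$. Finally, $p=O(\log(2+d/(B+1)))$. ∎

### 6.3 The Lower Bound

Replacing a randomized algorithm by its mean solution lets us assume that all $2^B$ algorithms are deterministic. Put $s=\lfloor\log_2k\rfloor$. We use the following gadget [3, 15].

**The gadget.** Take a complete binary tree of depth $H\ge1$ whose leaves are cost coordinates. Each non-root node owns a block of $2^{s-1}$ variables. Each of them costs $1$ at every leaf in that node's subtree and $0$ elsewhere.

Start at the root. At an internal node, let $S_1$ be the union of its children's blocks. For $i=1,\dots,s$, present the constraint $\sum_{j\in S_i}x_j\ge1$. For $i<s$, obtain $S_{i+1}$ by deleting a uniformly random half of the remaining variables in each block. Set $S_{s+1}=\emptyset$. Then move to a uniformly random child.

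At each level, an offline solution can set to $1$ the variable of $S_s$ owned by the child not chosen. These children have disjoint subtrees, so the gadget has optimum at most $1$.

**The score.** Fix an online algorithm. After it satisfies the constraint for $S_i$, scale its values on $S_i$ down to a probability vector. The *score* of this step is the mass that this vector puts on the variables of $S_i\setminus S_{i+1}$ owned by the child chosen next.

The score lies in $[0,1]$. Its conditional expectation is at least $1/4$, because the deletion and the child are chosen after the answer. Different steps score disjoint sets of variables, and all these variables cost $1$ at the final leaf. So if $Y$ is the average of the $sH$ scores, the algorithm pays at least $sHY$ at that leaf.

*Proof of the remaining claims in Theorem 2.4.* Present $m=32(B+1)$ independent gadgets on disjoint variables, one after another. Their average scores $Y_1,\dots,Y_m$ lie in $[0,1]$, and each has conditional mean at least $1/4$. By the Azuma–Hoeffding inequality,
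$$\Pr\Big[\frac1m\sum_jY_j<\frac18\Big]\le e^{-m/32}<2^{-B}.$$
Hence there is one input on which all $2^B$ algorithms have mean score at least $1/8$.

If $d\ge2m$, take $H=\lfloor\log_2(d/m)\rfloor$ and give the gadgets disjoint coordinates. The optimum is at most $1$, and each algorithm pays at least $sH/8$ in some coordinate.

If $d<2m$, take $H=1$ and replace every cost column by $e_1$. The optimum is at most $m$, and each algorithm pays at least $sm/8$.

In both cases the ratio is $\Omega(\log k\cdot\log(2+d/(B+1)))$. For $k=2$, each variable occurs in at most one constraint, so the instance is an allocation instance with two options per step. This gives the lower bound for allocation.

It remains to consider sublinear predictions. A linear objective turns the problem into the case $d=1$, so the weight scheme achieves every ratio above $c_k$ by Theorem 2.1. Conversely, a scheme for dimension $d$ handles $d=1$ by using only the first coordinate. The problem is repeatable with slack $0$, by concatenation on disjoint variables. It is compact once we cap $x_j$ at the largest $1/a_j$ over the arrived constraints containing $j$, and this cap never hurts. Lemma 5.1 with $d=1$ now removes the prediction at no loss. So no ratio below $c_k$ is achievable. ∎

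## 7 Applications

**Allocation and Routing.** Choosing the best option under $W$ at every step gives linear ratio $1$. Theorem 2.1 thus recovers the $(1\pm\epsilon)$ guarantee of [14]. Each step needs only $d+1$ linear optimizations. For routing, these are shortest-path computations, so all paths can be allowed without listing them.

**Fair Allocation with Submodular Valuations.** Items arrive online, and each of $d$ agents has a normalized monotone submodular valuation. Greedy assignment is $1/2$-competitive for any nonnegatively weighted sum of valuations [26]. Hence, for any offline allocation, one weight vector gives every agent at least $1/2-\epsilon$ of its value in that allocation, in expectation. This covers **MaxMin**, Nash social welfare and all $p$-means of expected values. Without predictions, **MaxMin** loses a factor polynomial in $d$ even for additive valuations (see [14]).

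**Matching with Group Fairness.** In online bipartite matching, let each offline vertex contribute a vector of rewards to $d$ groups when matched. Linear objectives give vertex-weighted matching, which has ratio $1-1/e$ [1]. One weight per group therefore gives $1-1/e-\epsilon$ for every well-behaved function of the expected rewards, whatever the size of the graph.

**Min-Max Paging.** Minimizing the largest number of faults on any of $d$ pages has randomized ratio $\Omega(\log d)$, even for a cache of constant size [10]. Weighted paging with cache size $k$ has ratio $O(\log k)$ [5]. Its additive constants can be absorbed into $Z$ in Lemma 4.3, whose proof uses only finitely many vectors $W$. With Theorem 2.6, one weight per page gives an integral $O(\log k)$-competitive algorithm, with an additive term independent of the request sequence.

## 8 Closing Remarks

For compact repeatable problems, the search for a good short prediction can be restricted to weight vectors. What remains is a classical task: designing online algorithms that control one weighted sum.

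Our results bound information and samples, and do not give efficient training. Theorem 2.2 is nonconstructive, the algorithm of Section 6.2 averages $2^{O(q)}$ runs, and our learner searches a net, as does that of [14]. Can a single good weight vector be found in polynomial time for covering LPs? We also do not know whether $O(d)$ bits suffice for constant $\epsilon$ in Theorem 2.1, where the second-moment guarantee of Lemma 6.1 is unavailable.

## A Learnability of the Weights

*Proof of Theorem 2.5.* The function $F(W)=\mathbb E_\sigma\,\ell_{A_W}(\sigma)$ satisfies $W\cdot F(W)\le cL\|W\|_1$. Let $\mathcal N$ consist of the points of $\mathbf{NET}(\epsilon)$ with $\|\alpha\|_1\le3d/\epsilon$. The point constructed in Lemma 4.3 for $f=\|\cdot\|_\infty$ lies in $\mathcal N$ and has $\|\mathbb E\,\ell_\alpha\|_\infty\le(1+6\epsilon)cL$.

For every $\alpha\in\mathcal N$, we have $W(\alpha)\ge\mathbf 1$ and $\|W(\alpha)\|_1\le4d/\epsilon$. By the linear guarantee, each coordinate of $\ell_\alpha(\sigma)$ lies in $[0,4d\rho cL/\epsilon]$. Suppose such a coordinate has mean $\mu$. By the Chernoff bound, its average over $N$ samples is within $\epsilon\max(\mu,cL)$ of $\mu$, except with probability $2\exp(-\Omega(N\epsilon^3/(\rho d)))$.

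For the stated $N$, a union bound makes all $d|\mathcal N|$ estimates accurate with probability at least $1-\delta$. Return the point whose largest empirical coordinate is smallest. That coordinate is at most $(1+\epsilon)(1+6\epsilon)cL$, so each true mean is at most $(1+\epsilon)(1+6\epsilon)cL/(1-\epsilon)$. ∎

## B Rounding and Robustness

We use restarts, as Komm et al. [22] do for scalar costs.

*Proof of Theorem 2.6.* Let $\Lambda=d^2D/\epsilon$ and $Z=f(\ell_A(\sigma))$. End an epoch as soon as the expected $\ell_1$-cost of $A$ within it reaches $\Lambda$. The epochs are determined online by the input alone. Each has expected $\ell_1$-cost at most $2\Lambda$, and their number is $n\le1+dZ/\Lambda$.

At the start of an epoch, simulate a fresh run of $A$ on the input so far and begin copying its answers. Whenever the $\ell_1$-cost of the copied part of the current run exceeds $2\Lambda/\epsilon$, switch to another fresh run. Charge each run the cost of its copied part, plus $D\mathbf 1$ for the switch. These charges dominate the true cost.

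By Markov's inequality, each run triggers a restart with conditional probability at most $\epsilon$. The number of runs in an epoch is therefore dominated by a geometric variable of mean $1/(1-\epsilon)$. Let $X_e$ be the charge in epoch $e$, and let $m_e$ be the expected cost vector of $A$ in that epoch. The $X_e$ are independent, and
$$\mathbb E\,X_e\le\frac{m_e+D\mathbf 1}{1-\epsilon},\qquad\mathbb E\|X_e\|_2^2=O(\Lambda^2/\epsilon^2).$$
Since $f(x)\le\sqrt d\,\|x\|_2$,
$$\mathbb E f\Big(\sum_eX_e\Big)\le\frac{Z+ndD}{1-\epsilon}+O(\sqrt{dn}\,\Lambda/\epsilon).$$
Finally, $ndD\le dD+\epsilon Z$, and the AM–GM inequality gives $\sqrt{dn}\,\Lambda/\epsilon\le\epsilon Z+O(d^2\Lambda/\epsilon^3)$. ∎

**Robustness for Covering LPs.** A standard switching rule protects against wrong predictions, using one more predicted number $V$. Fix $\lambda>0$. At step $t$, let $x^t$ be the solution of the algorithm that uses the prediction. Let $y^t$ be the solution of an $O(\log k\log(2d))$-competitive algorithm without predictions. If $\|Py^t\|_\infty>\lambda V$ and $\|Px^t\|_\infty\le V$, take the coordinatewise maximum of the current solution with $x^t$. Otherwise take its maximum with $y^t$.

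If $V\ge\|Px^T\|_\infty$, the final cost is at most $(1+\lambda)V$. For any prediction, the solutions $x^t$ contribute at most $V$, and contribute only if $V<\|Py^T\|_\infty/\lambda$. So the cost never exceeds $(1+1/\lambda)\|Py^T\|_\infty$.

## C Proof of Lemma 6.2

**Covering.** We use the update rule of [8]. Let $\gamma$ be the optimum of the first constraint alone, so that $0<\gamma\le\mathrm{OPT}$. Define
$$h(x)=\sum_i\omega_i(\gamma+(Px)_i)^p.$$
While the current constraint has $a\cdot x<1$, increase each variable in its support at rate $(a_jx_j+1/k)/\partial_jh(x)$. The partial derivatives are positive and nondecreasing. They stay bounded while $a\cdot x<1$, so the constraint is met in finite time. The function $h$ grows at rate at most $2$.

Let $x^*$ be optimal, let $z=2x^*$, and let $\mu$ be the final gradient of $h$. Consider the potential
$$\Psi=\sum_{j:z_j>0}\mu_jz_j\ln\Big(\frac1k+\min\Big(\frac{x_j}{z_j},1\Big)\Big).$$
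Let $J=\{j:a_j>0,\ x_j<z_j\}$. Then $\Psi$ grows at rate at least
$$\sum_{j\in J}\frac{a_jz_jx_j+z_j/k}{x_j+z_j/k}\ge\sum_{j\in J}\min(a_jz_j,1)\ge1.$$
The last step uses $\sum_{j\in J}a_jz_j\ge2-a\cdot x>1$. The total growth of $\Psi$ is at most $2\ln(1+k)\,\mu\cdot x^*$. Hence the final solution satisfies
$$h(x)\le\gamma^p+4\ln(1+k)\,\mu\cdot x^*.$$
Jensen's inequality gives $\mu\cdot x^*\le p\,\mathrm{OPT}\cdot h(x)^{1-1/p}$. Also $\gamma^p\le\mathrm{OPT}\cdot h(x)^{1-1/p}$. Therefore $h(x)^{1/p}\le(1+4p\ln(1+k))\mathrm{OPT}$.

**Allocation.** Let $h(\ell)=\sum_i\omega_i\ell_i^p$. As in [2], choose at each step the fractional option that minimizes the new value of $h$. Let $\ell^t$ and $o^t$ be the accumulated costs of the algorithm and of an optimal solution. By the greedy choice and convexity in each coordinate,
$$h(\ell^t)-h(\ell^{t-1})\le h(\ell^{t-1}+o^t-o^{t-1})-h(\ell^{t-1})\le h(\ell^T+o^t)-h(\ell^T+o^{t-1}).$$
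Summing gives $2h(\ell^T)\le h(\ell^T+o^T)$. By Minkowski's inequality,
$$h(\ell^T)^{1/p}\le\frac{\mathrm{OPT}}{2^{1/p}-1}\le2p\cdot\mathrm{OPT}.\qquad∎$$
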